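\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\SU}{SU}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

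\title{Copies and Feedback Rounds for Schmidt-Spectrum Estimation
with Fidelity Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure state on $\C^n\otimes\C^n$ has $n^2$ amplitudes but only $n$ Schmidt
coefficients. We study the worst-case cost of estimating the Schmidt spectrum
when each copy can only be tested against one chosen pure probe state. At any
sufficiently small constant $\ell_1$ accuracy, the number of copies is $n^3$
with unrestricted feedback and $n^4$ for a fixed batch, both up to
polylogarithmic factors. With $T$ batches it is at most
$(n^3+n^4/T^2)(\log n)^C$ and at least $n^4/(T\log n)^C$, for an absolute
constant $C$. Full-state tomography needs order $n^4$ copies in this model.
The task therefore yields a polynomial saving exactly when polynomially many
feedback rounds are available. The upper bound uses only product probes, and
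the lower bounds allow entangled ones. The same bounds hold for the
entanglement entropy. The lower bounds persist, at a smaller constant accuracy,
within any fixed Fubini--Study radius of a known pilot of Schmidt rank at most
$n/2$.
\end{abstract}

\section{Introduction}

An experiment that needs only the entanglement of a state might be expected to
cost less than one that reconstructs the state. We examine this expectation
under projective-fidelity access, where a shot compares one copy with a chosen
probe state and returns one bit. This is the measurement primitive of
self-guided tomography \cite{ferrie,paqt}. Hay and Sharon \cite{haysharon}
introduced a task-directed design for it, with the Schmidt spectrum as their
main example. Given a calibrated low-dimensional family and a close pilot,
their fixed batch optimizes a local variance surrogate over a spectral probe
library and outperforms adaptive methods in six-qubit simulations. They note
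that their argument against feedback does not extend to the global risk. We ask
the global question: how many copies does the Schmidt task save over full
tomography, and how much feedback does the saving require?

Write the state as an $n\times n$ matrix $X$, so that the task is to estimate
its squared singular values. Product probes give an unbiased, noisy
multiplication by $X$. We use it in a Chebyshev recurrence, with one feedback
round for each step. Independent errors accumulate slowly in this recurrence,
and about $\sqrt n$ steps resolve the spectrum from about $n^3$ copies. A
preliminary batch that removes the largest singular values trades rounds for
copies.

For the converse, we hide spectral information in the product of a long cycle
of random unitary blocks. We show that one round can extend an observer's
knowledge of this product by only two blocks. Together the two arguments give,
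for large $n$ and small constant $\ell_1$ accuracy,
\[
\max\left\{\frac{n^3}{(\log n)^C},\ \frac{n^4}{(T\log n)^C}\right\}
\ \le\ \text{copies with $T$ batches}\ \le\
\left(n^3+\frac{n^4}{T^2}\right)(\log n)^C .
\]
In particular, $n^{o(1)}$ rounds leave the task essentially as expensive as
full tomography.

With unrestricted measurements on copies of a mixed state, spectrum estimation
is cheaper than tomography, but only by a subpolynomial factor
\cite{fow,pstw,bst}. Advantages of adaptivity are known for specially
structured state families \cite{goldar} and for state moments \cite{liu}, under
other measurement models. The closest lower bounds concern linear measurements
of matrices. Yang \cite{yang} proved a nearly quadratic bound for one-round
sketches of the nuclear norm; his measurements are noiseless, which our proof
does not cover. Kacham and Woodruff \cite{kw} showed that a polynomial saving
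in noisy low-rank recovery needs $\Omega(\log n/\log\log n)$ rounds, in a
problem where $O(\log n)$ rounds suffice. Here the required number of rounds is
polynomial.

Several ingredients have earlier sources. Our algorithm follows the kernel
polynomial method \cite{kpm}, its analysis under inexact multiplication
\cite{bkm}, and deflation \cite{deflation}. Moment-matched spectra are standard
in lower bounds \cite{fow,yang}, and cycles appear in streaming bounds for
singular values \cite{liwoodruff}. Mixing of group products was used for
communication bounds in \cite{gowersviola}. Our decomposition of posteriors is
in the spirit of \cite{austin,eldan}, and our contraction step is modelled on
Oliveira's coupling for the Kac walk \cite{oliveira}.

The paper makes four contributions.
\begin{enumerate}
\item We relate fidelity probes to noisy linear measurements in both
directions, without adding rounds (Section~\ref{sec:model}).
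\item We give a product-probe protocol that attains the upper bound above
(Section~\ref{sec:upper}).
\item We prove both lower bounds for arbitrary probes and estimators
(Section~\ref{sec:lower}).
\item We show that the lower bounds survive localization to a fixed radius
around a pilot of Schmidt rank at most $n/2$ (Section~\ref{sec:cost}).
\end{enumerate}

\section{The Schmidt Task and Fidelity Probes}
\label{sec:model}

This section fixes the access model, states the main theorem, and gives the two
reductions used in its proof. We write $\abs{\cdot}$ for the Euclidean or
Frobenius norm and $\norm{\cdot}$ for the operator norm. The letters $c,C$
denote positive absolute constants that may change from line to line.

\subsection{Access model and task}

Identify $\psi=\sum_{i,j}X_{ij}\,e_i\otimes e_j$ with $X\in\C^{n\times n}$,
where $\abs X=1$. Its Schmidt spectrum $p$ is the decreasing list of squared
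singular values of $X$. Its entanglement entropy is
$S(p)=-\sum_ip_i\log p_i$.

\begin{definition}[Batched fidelity protocol]
A shot at a unit probe $\phi\in\C^n\otimes\C^n$ consumes one copy and returns a
Bernoulli variable with mean $\abs{\ip\phi\psi}^2$. A $T$-batch protocol takes
its shots in at most $T$ batches. The size of a batch and its probes may depend
on earlier batches and on internal randomness. Let $B(n,\varepsilon,T)$ be the
least worst-case number of shots with which such a protocol achieves
$\sum_i\abs{\widehat p_i-p_i}\le\varepsilon$ with probability at least $2/3$
for every $\psi$.
\end{definition}

\begin{theorem}[Copies versus feedback]
\label{thm:main}
There are absolute constants $C,\varepsilon_0,n_0>0$ such that, for
$n\ge n_0$, $T\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\[
\max\left\{\frac{n^3}{(\log n)^C},\ \frac{n^4}{(T\log n)^C}\right\}
\le B(n,\varepsilon,T)\le
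\left(n^3+\frac{n^4}{T^2}\right)\left(\frac{\log n}{\varepsilon}\right)^C.
\]
The upper bound is attained with product probes. The same bounds hold for
estimating $S(p)$ to additive error $\varepsilon$.
\end{theorem}

\subsection{Between fidelity probes and linear measurements}

The first reduction is a polarization identity that keeps the probes
unentangled.

\begin{proposition}[Amplitudes from product probes]
\label{prop:entries}
Fix an index $i$ and a unit vector $v\in\C^n$. Sixteen product probes with $N$
shots each give an unbiased estimate of $\overline{X_{11}}(Xv)_i$. It is a sum
of independent terms of modulus at most $1/N$, and its variance is at most
\[
N^{-1}\left(\abs{X_{11}}^2+\abs{X_{i1}}^2+\abs{(Xv)_1}^2+\abs{(Xv)_i}^2\right).
\]
The same holds with $X^*$ in place of $X$.
\end{proposition}

\begin{proof}
For fourth roots of unity $\omega,\omega'$, set
\[
a_{\omega\omega'}=(e_1+\omega e_i)^TX(e_1+\omega'v)
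=X_{11}+\omega X_{i1}+\omega'(Xv)_1+\omega\omega'(Xv)_i.
\]
Then $\abs{a_{\omega\omega'}}^2$ is the fidelity with a product probe times the
known factor $\abs{e_1+\omega e_i}^2\abs{e_1+\omega'v}^2\le16$. Orthogonality
of characters gives
\[
\frac1{16}\sum_{\omega,\omega'}\overline{\omega\omega'}\,
\abs{a_{\omega\omega'}}^2=\overline{X_{11}}(Xv)_i.
\]
Replace each fidelity by its observed frequency. The variance is at most
$(16N)^{-1}\sum\abs{a_{\omega\omega'}}^2$, which is the stated bound. For
$X^*$, exchange the two factors and conjugate.
\end{proof}

Conversely, a shot can be simulated from a Gaussian measurement of its
amplitude, provided that the noise level is random. Below, $g$ is a standard
complex Gaussian variable.

\begin{proposition}[Simulation of a shot]
\label{prop:simulation}
Fix $0<a_*<1$. Let $L_*=C_*\log n$, where $C_*$ is sufficiently large in terms
of $a_*$, and let $u$ be uniform on $[n^{-6},1]$ and independent of $g$. There
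is $\vartheta>0$ such that every $a\in\C$ with $\abs a\le a_*$ satisfies
\[
\left|\,\Prob\left\{\abs{a+\sqrt{u/L_*}\,g}^2>\vartheta u\right\}
-\abs a^2\right|\le2n^{-6}.
\]
\end{proposition}

\begin{proof}
Put $v_*=a_*^{-2}$ and
$F(v)=\Prob\{\abs{v^{-1/2}+g/\sqrt{L_*}}^2>\vartheta\}$. As $\vartheta$
increases, $\int_0^{v_*}F$ decreases continuously from $v_*$ to $0$. Choose
$\vartheta$ so that the integral equals one. For fixed $\vartheta$ the integral
tends to $\min\{v_*,1/\vartheta\}$ as $L_*\to\infty$, so the chosen $\vartheta$
tends to one. Hence, for $v\ge v_*$,
\[
F(v)\le\exp\{-L_*(\sqrt\vartheta-a_*)^2\}\le n^{-6}.
\]
Suppose first that $u$ is uniform on $[0,1]$ and $a\ne0$. The substitution
$u=\abs a^2v$ shows that the probability equals
$\abs a^2\int_0^{1/\abs a^2}F$, which lies in $[\abs a^2,\abs a^2+n^{-6}]$. The
case $a=0$ follows by continuity. Conditioning on $u\ge n^{-6}$ changes any
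probability by at most $n^{-6}$.
\end{proof}

\section{Spectral Design with Feedback}
\label{sec:upper}

We now prove the upper bound. One batch estimates the singular values above a
threshold $s\in[n^{-1/2},1]$. The later batches estimate Chebyshev moments of
the remainder. Let $\eta$ be a sufficiently small constant multiple of
$\varepsilon$, and set
\[
L=\log(n/\eta),\qquad A=L\eta^{-7/2},\qquad
J=\lceil sA\sqrt n\rceil,\qquad \nu=\lceil L^4/\eta^4\rceil .
\]

\subsection{Reference amplitude and deflation}

Choose the two local bases independently from Haar measure, and let $X$ denote
the matrix in these bases. Then $\abs{X_{ij}}^2$ has the law of
$(\sum_kp_k\abs{u_k}^2)\abs{v_1}^2$ for independent uniform unit vectors $u,v$.
Jensen's inequality gives $\E\abs{X_{ij}}^{2m}\le(m!/n^m)^2$ and
$\E\abs{X_{ij}}^{-1}\le Cn$. By Markov's inequality with $m=\lceil L\rceil$,
with probability at least $0.99$,
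\begin{equation}
\abs{X_{11}}\ge c/n,\qquad \max_{i,j}\abs{X_{ij}}\le CL/n.
\label{eq:flat}
\end{equation}
Take $Cn^2/\eta^2$ shots at $e_1\otimes e_1$, and let $\widehat a$ be the
square root of the observed frequency. With probability at least $0.99$,
$\abs{X_{11}}/\widehat a\in[1-\eta,1+\eta]$. We condition on the bases and on
$\widehat a$, assume these events, and define
\[
X'=\overline{X_{11}}X/\widehat a,\qquad
\mathbf X=\begin{pmatrix}0&X'\\X'^*&0\end{pmatrix}.
\]
The squared singular values of $X'$ are within $C\eta$ of $p$ in $\ell_1$. Each
row of $\mathbf X$ has squared norm at most $CL^2/n$. For any $w\in\C^{2n}$,
Proposition~\ref{prop:entries} turns $32n$ probes with $N$ shots each into a
vector $\mathbf Xw+e$. The coordinates of $e$ are independent and centred, and
\eqref{eq:flat} gives
\begin{equation}
\E\abs{e(i)}^2\le\frac CN\Big(L^2\abs w^2
+n^2\sum_{j\in\{1,n+1,i\}}\abs{(\mathbf Xw)_j}^2\Big).
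\label{eq:noise}
\end{equation}

Let $\widehat X$ be the entrywise estimate of $X'$ from
Proposition~\ref{prop:entries}, with $CnL^3/(\eta s)^2$ shots per probe. Let
$Y$ be the part of the singular value decomposition of $\widehat X$ above $s$,
and put $Z=X'-Y$.

\begin{proposition}[Deflation]
\label{prop:deflation}
With probability at least $0.99$, $\norm{\widehat X-X'}\le\eta s$. On this
event $\norm Z\le2s$ and $\abs Z\le C$. Moreover, the merged list of squared
singular values of $Y$ and $Z$, sorted, is within $C\eta$ in $\ell_1$ of $p$
padded with zeros.
\end{proposition}

\begin{proof}
With $N$ shots per probe, $\widehat X-X'$ is a sum of independent centred
matrices of norm at most $Cn/N$. Its entries are independent and have variance
at most $CL^2/N$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp}
gives $\E\norm{\widehat X-X'}\le C\sqrt{nL^3/N}+CnL/N$. Markov's inequality
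proves the first claim, and $\norm Z\le2s$ follows.

Each nonzero singular value of $Y$ corresponds to one of $X'$ above
$(1-\eta)s$, so $Y$ has rank at most $C/s^2$. Let $\Pi,\Pi'$ project onto the
complements of its column and row spaces. Since
$\widehat X-Y=\Pi\widehat X\Pi'$,
\[
Z-\Pi Z\Pi'=(X'-\widehat X)-\Pi(X'-\widehat X)\Pi'.
\]
This matrix has rank at most $C/s^2$ and norm at most $2\eta s$, so its
Frobenius norm is at most $C\eta$. The nonzero singular values of
$Y+\Pi Z\Pi'$ are those of $Y$ together with those of $\Pi Z\Pi'$. Sorted
singular values are $1$-Lipschitz from the Frobenius norm to $\ell_2$. Apply
this fact to the pairs $(X',Y+\Pi Z\Pi')$ and $(Z,\Pi Z\Pi')$, and pass to
squares by Cauchy--Schwarz.
\end{proof}

\subsection{A noisy Chebyshev recurrence}

Condition also on $\widehat X$, and assume the event in
Proposition~\ref{prop:deflation}. Form $\mathbf Z$ from $Z$ as $\mathbf X$ was
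formed from $X'$, and put $H=\mathbf Z/(4s)$, so that $\norm H\le1/2$. Since
$Y$ is known, multiplication by $\mathbf Z$ is available with the error
\eqref{eq:noise}. Let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials of
the first and second kinds. We estimate
$m_k=\Tr\{\mathbf Z^2\mathsf T_k(H)\}$ for $0\le k\le J$.

A \emph{run} starts from a uniform $w_0\in\{\pm1\}^{2n}$. It measures
$y=\mathbf Zw_0+e'$ with $Cn^2L^3$ shots per probe. Using separate shots, and
$N=CJnL^3/s^2$ of them per probe, it measures $z_k=\mathbf Zw_k+e_k$ for
$0\le k\le J$, where
\[
w_1=\frac{z_0}{4s},\qquad w_{k+1}=\frac{z_k}{2s}-w_{k-1}\quad(k\ge1).
\]
Let $\widehat m_k$ be the average of $\operatorname{Re}\ip y{z_k}$ over $\nu$
independent runs.

\begin{proposition}[Accuracy of the moments]
\label{prop:moments}
There is an event $\mathcal G$ of probability at least $0.99$ such that
$\E[\mathbf 1_{\mathcal G}\abs{\widehat m_k-m_k}]\le C\eta^2/L$ for all
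$k\le J$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the event that, in every run and for all $j$ and $k\le J$,
\[
\abs{(\mathbf X\mathsf T_k(H)w_0)_j}^2\le CL^3/n,\qquad
\abs{\mathbf Z\mathsf T_k(H)w_0}^2\le CL.
\]
Since $\norm{\mathsf T_k(H)}\le1$, Hoeffding's inequality in each coordinate
and a union bound give $\Prob(\mathcal G)\ge0.99$. Fix one run and condition on
a $w_0$ with these properties. The recurrence gives
\[
w_k=\mathsf T_k(H)w_0+r_k,\qquad
r_k=\frac1{4s}\sum_{j<k}b_j\mathsf U_{k-1-j}(H)e_j,
\]
where $b_0=1$ and $b_j=2$ otherwise. The $e_j$ are martingale differences with
diagonal covariance matrices. Also $\norm{\mathsf U_j(H)}^2\le4/3$, because
$\norm H\le1/2$.

We claim that $\E e_ke_k^*\preceq(s^2/J)I$ for $k\le J$. If this holds at all
earlier indices, then $\E r_kr_k^*\preceq I$. Consequently
\[
\E\abs{w_k}^2\le4n,\qquad \E\abs{(\mathbf Xw_k)_j}^2\le CL^3/n,\qquad
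\E\abs{\mathbf Zw_k}^2\le CL.
\]
By \eqref{eq:noise}, each coordinate of $e_k$ has variance at most $CnL^3/N$.
This is at most $s^2/J$ when the constant in $N$ is large, which proves the
claim.

Equation \eqref{eq:noise} also gives $\E\abs y^2\le CL$. Given $w_0$, the
vector $y$ is independent of the recurrence. Hence $\ip y{z_k}$ has conditional
mean $w_0^*\mathbf Z^2\mathsf T_k(H)w_0$, and its conditional second moment is
at most $\E\abs y^2(\E\abs{\mathbf Zw_k}^2+1)\le CL^2$. For uniform $w_0$, the
quadratic form $w_0^*\mathbf Z^2\mathsf T_k(H)w_0$ has mean $m_k$ and variance
at most $2\abs{\mathbf Z^2}^2\le C$. Averaging over the runs reduces both
errors to $CL/\sqrt\nu\le C\eta^2/L$.
\end{proof}

\subsection{Offline reconstruction}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $Z$, and let
$\Ncal(\sigma)=\#\{i:\sigma_i>\sigma\}$. Choose a smooth nondecreasing $\chi$
that vanishes on $[0,1]$, equals one on $[1+\eta,\infty)$, and satisfies
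$\abs{\chi'},\abs{\chi''}\le C\eta^{-2}$. Put $h(x)=\chi(\abs x)/x^2$ and
expand
\[
h(4sx/\sigma)=\sum_{k\ge0}c_k(\sigma)\mathsf T_{2k}(x),\qquad \abs x\le1.
\]
With $\sigma_*=\sqrt{\eta/n}$, define
\begin{equation}
\widehat\Ncal(\sigma)=\frac{\mathbf 1\{\sigma_*\le\sigma\le2s\}}{2\sigma^2}
\sum_{2k\le J}c_k(\sigma)\widehat m_{2k},\qquad
\widehat q_i=\int_0^\infty
\mathbf 1\{\widehat\Ncal(\sigma)\ge i-\tfrac12\}\,2\sigma\,d\sigma.
\label{eq:reconstruct}
\end{equation}

\begin{proposition}[From moments to the ordered spectrum]
\label{prop:reconstruct}
We have
$\E[\mathbf 1_{\mathcal G}\sum_{i\le n}\abs{\widehat q_i-\sigma_i^2}]\le C\eta$.
\end{proposition}

\begin{proof}
Since $\sigma_i^2=\int\mathbf 1\{\Ncal\ge i\}\,2\sigma\,d\sigma$ and $\Ncal$ is
integer valued, the sum is at most
$2\int\abs{\widehat\Ncal-\Ncal}\,2\sigma\,d\sigma$. In this integral, the range
$\sigma<\sigma_*$ contributes at most $n\sigma_*^2=\eta$, and $\sigma>2s$
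contributes nothing. Replacing $\Ncal$ by
$\Ncal_\eta(\sigma)=\sum_i\chi(\sigma_i/\sigma)$ changes it by at most
$2\eta\sum_i\sigma_i^2\le C\eta$.

For $\sigma_*\le\sigma\le2s$, we have
\[
\sigma^2\Ncal_\eta(\sigma)=\sum_i\sigma_i^2h(\sigma_i/\sigma)
=\frac12\sum_kc_k(\sigma)m_{2k}.
\]
Put $b=\sigma/(4s)$. Up to sign, the $c_k$ are the Fourier cosine coefficients
of $G(t)=h(b^{-1}\sin t)$. The bounds $\abs h\le C/(1+x^2)$ and
$\abs{h'},\abs{h''}\le C\eta^{-2}/(1+x^2)$ give $\int\abs G\le Cb$ and
$\int\abs{G''}\le C/(\eta^2b)$ over a period. Thus
$\abs{c_k}\le C\min\{b,(\eta^2bk^2)^{-1}\}$, and
\[
\sum_k\abs{c_k}\le\frac C\eta,\qquad
\sum_{2k>J}\abs{c_k}\le\frac{Cs}{\eta^2\sigma_*J}\le\frac{C\eta}L.
\]
Since $\abs{m_k}\le C$, Proposition~\ref{prop:moments} yields
$\E[\mathbf 1_{\mathcal G}\,\sigma^2\abs{\widehat\Ncal-\Ncal_\eta}]\le C\eta/L$.
Integration against $2\,d\sigma/\sigma$ costs a factor of at most $CL$.
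\end{proof}

\begin{algorithm}[Schmidt-spectrum estimation with product probes]
\label{alg:main}
\textbf{Input.} Dimension $n$, accuracy $\varepsilon$, and batch limit $T$.
\begin{enumerate}
\item If $T<A+2$, set $s=n^{-1/2}$. Otherwise set
$s=\min\{1,(T-2)/(A\sqrt n)\}$.
\item Choose random local bases, and acquire $\widehat a$ and $\widehat X$ in
one batch. If $T<A+2$, return the squared singular values of $\widehat X$.
\item Perform the $\nu$ runs in parallel, in $J+1$ batches, and compute
\eqref{eq:reconstruct}.
\end{enumerate}
\textbf{Output.} The $n$ largest among $\widehat q_1,\dots,\widehat q_n$ and
the squared singular values of $Y$.
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $T<A+2$, then $\abs{\widehat X-X'}\le\sqrt n\,\eta s=\eta$, and the error is
at most $C\eta$. Otherwise $J+2\le T$. Since sorting does not increase
$\ell_1$ distance, Propositions~\ref{prop:deflation} and
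\ref{prop:reconstruct} and Markov's inequality again give error at most
$C\eta$. In both cases the total failure probability is below $1/3$.

The first batch uses at most $Cn^3L^3/(\eta s)^2$ shots. The runs use at most
$C\nu n(n^2L^3+J^2nL^3/s^2)\le n^3(L/\eta)^C$ shots. Finally,
$s^{-2}\le1+CA^2n/T^2$ in both cases, which gives the stated bound.

For the entropy, run the algorithm with accuracy $c\varepsilon^2/\log n$ and
replace its output by a nearest probability vector. Probability vectors at
$\ell_1$ distance $t\le1/2$ have entropies within $t\log(n/t)$
\cite[Theorem 17.3.3]{coverthomas}.
\end{proof}

\section{The Cost of Limited Feedback}
\label{sec:lower}

The lower bounds have three parts. We first show that weak measurements reveal
almost nothing about a long product of unitary blocks. We then encode a change
of spectrum in such a product. Finally, we combine many of these changes to
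obtain a constant separation.

\subsection{Unitary blocks and regular posteriors}

Give $\SU(d)$, $d\ge2$, the Riemannian metric induced by the Frobenius norm.
Its diameter is at most $C\sqrt d$. For a probability measure $\mu$ with Haar
density $f$, put $I(\mu)=4\int\abs{\nabla\sqrt f}^2$ and
$\KL(\mu)=\int f\log f$. Set $I(\mu)=\infty$ unless $\sqrt f$ exists and lies
in $H^1$. The Ricci curvature is $d/2$ \cite[Appendix F]{agz}, so the
Bakry--\'Emery and Otto--Villani theorems \cite{bgl} give
\begin{equation}
\KL(\mu)\le I(\mu)/d,\qquad W_2(\mu,\mathrm{Haar})^2\le4I(\mu)/d^2,
\label{eq:haar}
\end{equation}
where $W_2$ is the quadratic Wasserstein distance.

Call $\mu$ \emph{regular} if every smooth $\varphi>0$ satisfies
\[
\frac d2\Ent_\mu(\varphi)\le\int\frac{\abs{\nabla\varphi}^2}{\varphi}\,d\mu,
\qquad\text{where }
\Ent_\mu(\varphi)=\int\varphi\log\frac{\varphi}{\int\varphi\,d\mu}\,d\mu.
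\]
Haar measure is regular. Linearization and the Herbst argument \cite{bgl} give,
for regular $\mu$ and smooth real $\varphi$,
\begin{equation}
\Var_\mu\varphi\le\frac4d\int\abs{\nabla\varphi}^2d\mu,\qquad
\E_\mu e^{t(\varphi-\E_\mu\varphi)}
\le\exp\{2t^2\operatorname{Lip}(\varphi)^2/d\}.
\label{eq:regular}
\end{equation}

\begin{definition}[Block protocol]
The unknowns are $U_1,\dots,U_M\in\SU(d)$. In round $\ell=1,\dots,T$, the
protocol uses the earlier rounds to choose real-linear maps
$\mathcal A_{\ell i}$ from $\C^{d\times d}$ to Euclidean spaces. It observes
each $\mathcal A_{\ell i}U_i$ with independent standard Gaussian noise. The
protocol has \emph{strength} $\theta\le1$ if
$\sum_\ell\abs{\mathcal A_{\ell i}}^2\le\theta d^3$ for every $i$ and every
history.
\end{definition}

The posteriors of a block protocol need not be regular. We make them regular by
revealing side information, which is used only in the analysis.

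\begin{proposition}[Regular posteriors]
\label{prop:regular}
Run a block protocol of strength $\theta$ on independent Haar blocks. On an
enlarged probability space there is a filtration $(\Fcal_\ell)$, with $\Fcal_0$
trivial and $\Fcal_\ell$ containing the first $\ell$ rounds, such that:
\begin{enumerate}
\item given $\Fcal_\ell$, the blocks are independent and have regular laws
$\mu_i^\ell$;
\item given $\Fcal_{\ell-1}$, the random measures
$\mu_1^\ell,\dots,\mu_M^\ell$ are independent;
\item $\E I(\mu_i^\ell)\le2\theta d^3$ for all $i$ and $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Phi=I-\frac d2\KL$, with $\Phi=\infty$ where $I=\infty$. By
\eqref{eq:haar}, $\Phi\ge I/2$. The functional $I$ is weakly lower
semicontinuous. On its sublevel sets $\KL$ is continuous, because $H^1$ embeds
compactly in some $L^q$ with $q>2$. Hence $\Phi$ is lower semicontinuous.

Given $\mu$ with $I(\mu)<\infty$, minimize $\E\Phi(\rho)$ over random
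probability measures $\rho$ with $\E\rho=\mu$. The admissible laws of $\rho$
form a compact set, so a minimizer exists. By measurable selection it can be
chosen measurably in $\mu$. It satisfies $\E\Phi(\rho)\le\Phi(\mu)$.

We claim that the minimizing $\rho$ is almost surely regular. Take a smooth
$\varphi>0$ and $t>0$ with $t\varphi<1$. Split $\rho$ into the normalizations
of $t\varphi\rho$ and $(1-t\varphi)\rho$, chosen with probabilities equal to
their masses. Direct expansion shows that the mean of $\Phi$ changes by
\[
t\int\frac{\abs{\nabla\varphi}^2}{\varphi(1-t\varphi)}\,d\rho
-\frac d2\left\{t\Ent_\rho(\varphi)+\Ent_\rho(1-t\varphi)\right\}.
\]
This quantity is almost surely nonnegative, since otherwise splitting only
where it is negative would improve the minimizer. Drop the nonnegative term
$\Ent_\rho(1-t\varphi)$, divide by $t$, and let $t\to0$ along a sequence. A
countable $C^1$-dense family of functions $\varphi$ now proves the claim.

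After each round, apply this construction to the posterior $\mu$ of each block.
Draw $\rho$ given $U_i$, independently across blocks, so that the conditional
law of $U_i$ is $\rho$. Reveal $\rho$ and call it $\mu_i^\ell$. Given
$\Fcal_{\ell-1}$, everything revealed about block $i$ in round $\ell$ depends
only on $U_i$ and independent randomness. This proves the first two assertions.

An observation with density $q(y\mid U)$ increases the expected value of $I$ by
$\E\abs{\nabla_U\log q}^2$, because the score has conditional mean zero. Here
this increase is at most $\E\abs{\mathcal A_{\ell i}}^2$. By convexity, the
observation does not decrease the expected value of $\KL$. Revealing $\rho$
does not increase the expected value of $\Phi$. Therefore
$\E\Phi(\mu_i^\ell)\le\theta d^3$, which proves the third assertion.
\end{proof}

\subsection{Propagation and mixing}

Write $\bar U_i^\ell=\E[U_i\mid\Fcal_\ell]$. These matrices are contractions.
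Since Haar measure has mean zero, \eqref{eq:haar} gives
\begin{equation}
\E\abs{\bar U_i^\ell}^2\le\E W_2(\mu_i^\ell,\mathrm{Haar})^2\le8\theta d.
\label{eq:mean}
\end{equation}
A protocol may therefore know how a block acts on a small subspace. The next
result shows that it cannot quickly align these subspaces along a chain.

\begin{proposition}[Two blocks per round]
\label{prop:cone}
For any $2\ell+1$ consecutive blocks,
\[
\E\norm{\bar U_i^\ell\bar U_{i+1}^\ell\cdots\bar U_{i+2\ell}^\ell}
\le C\ell^2\theta^{1/4}.
\]
\end{proposition}

\begin{proof}
The product vanishes for $\ell=0$. For $\ell\ge1$, replace the $2\ell-1$ inner
factors, one at a time, by their values at time $\ell-1$. Each replacement
changes the product by $F_1DF_2$, where $D=\bar U_j^\ell-\bar U_j^{\ell-1}$.
Given $\Fcal_{\ell-1}$, the contractions $F_1,F_2$ are independent of $D$. Each
contains an end factor, so $\beta=(\abs{F_1}^2+\abs{F_2}^2)/d$ has mean at most
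$16\theta$ by \eqref{eq:mean}.

Condition on $\Fcal_{\ell-1}$, $F_1$ and $F_2$. Deleting the singular values of
$F_1,F_2$ below $\beta^{1/4}$ changes $F_1DF_2$ by at most $4\beta^{1/4}$ in
norm. It leaves two contractions of rank at most $d\sqrt\beta$. By
\eqref{eq:regular} and Jensen's inequality, $\operatorname{Re}u^*Dv$ is centred
and subgaussian with variance proxy $4/d$ for unit vectors $u,v$. A union bound
over $1/4$-nets of the two remaining subspaces bounds the expected norm of the
truncated product by $C(d\sqrt\beta/d)^{1/2}$. Hence
$\E\norm{F_1DF_2}\le C\E\beta^{1/4}\le C\theta^{1/4}$.

After all replacements, discard the two end factors. What remains is a product
of $2\ell-1$ consecutive means at time $\ell-1$, and induction completes the
proof.
\end{proof}

A small mean is much weaker than closeness to Haar measure. Regularity lets us
pass from one to the other.

\begin{proposition}[Contraction by one segment]
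\label{prop:contraction}
Let $U_1,\dots,U_r,U$ be independent, with regular laws
$\mu_1,\dots,\mu_r,\mu$ and $I(\mu)<\infty$. Put $V=U_1\cdots U_r$,
$\bar V=\E V$, $\omega=\sum_iW_2(\mu_i,\mathrm{Haar})$, and
\[
\gamma=C\left(r\norm{\bar V}+\frac{r\omega}{\sqrt d}
+\frac{r^2I(\mu)}{d^3}\right).
\]
For smooth real $\varphi$, the function $x\mapsto\E\varphi(xVU)$ has Lipschitz
constant at most $\sqrt\gamma\operatorname{Lip}(\varphi)$.
\end{proposition}

\begin{proof}
For $\xi\in\mathfrak{su}(d)$, let $R_\xi$ be the vector field $U\mapsto\xi U$.
Let $\Qcal(\xi)$ be the squared norm of its projection onto the closure of the
smooth gradient fields in $L^2(\mu)$. This is a quadratic form, and
\[
\Qcal(\xi)=\sup_\chi\frac{(\int R_\xi\chi\,d\mu)^2}{\int\abs{\nabla\chi}^2d\mu}
\le\abs\xi^2.
\]
If $f$ is the density of $\mu$, then
$\int R_\xi\chi\,d\mu=-\int(\chi-\E_\mu\chi)R_\xi f$. Cauchy--Schwarz and
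\eqref{eq:regular} give $\Qcal(\xi)\le\frac4d\int(R_\xi f)^2/f$. Hence
$\Tr\Qcal\le4I(\mu)/d$.

Fix a unit $\xi$ and put $\xi'=V^*\xi V$. Since $xe^{t\xi}VU=xVe^{t\xi'}U$ and
the metric is bi-invariant,
\[
\left|\frac d{dt}\Big|_{t=0}\E\varphi(xe^{t\xi}VU)\right|
\le\sqrt{\E\Qcal(\xi')}\,\operatorname{Lip}(\varphi).
\]
Let $\zeta_a$ be an orthonormal eigenbasis of $\Qcal$, with eigenvalues
$q_a\in[0,1]$. Then
\begin{equation}
\E\Qcal(\xi')\le\abs{\E\xi'}^2+\sum_aq_a\Var\ip{\zeta_a}{\xi'}.
\label{eq:split}
\end{equation}
It remains to bound the right side by $\gamma$. By tensorization of
\eqref{eq:regular}, $V$ satisfies a Poincar\'e inequality with constant
$c_P=4r/d$. In particular, its covariance $\Gamma$, as a random vector in
$\C^{d\times d}$, satisfies $0\preceq\Gamma\preceq2c_PI$.

\emph{The variance term.} As a function of $V$, $\ip{\zeta_a}{\xi'}$ has
gradient of norm at most $\abs{[\xi',\zeta_a]}\le2\abs{\xi V\zeta_a}$. The
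bound on $\Gamma$ gives $\E\abs{\xi(V-\bar V)\zeta_a}^2\le2c_P$. Therefore
\[
\Var\ip{\zeta_a}{\xi'}\le4c_P\abs{\xi\bar V\zeta_a}^2+8c_P^2.
\]
Because $\sum_a\zeta_a\zeta_a^*=(d-1/d)I$, the sum in \eqref{eq:split} is at
most
\[
4c_Pd\norm{\bar V}^2+8c_P^2\Tr\Qcal
\le16r\norm{\bar V}^2+512\,r^2I(\mu)/d^3.
\]

\emph{The mean term.} Couple each factor optimally and independently with Haar
measure. This couples $V$ to a Haar matrix $V_0$ with
$\E\abs{V-V_0}^2\le\omega^2$. Centring gives
$\E\abs{V-\bar V-V_0}^2\le\omega^2$. The covariance of $V_0$ is $I/d$, and the
trace norm of $aa^*-bb^*$ is at most $\abs{a-b}(\abs a+\abs b)$. Thus
$\Gamma-I/d$ has trace norm at most $2\omega\sqrt d$. Its operator norm is at
most $2c_P$, so
\[
\abs{\Gamma-I/d}^2\le16r\omega/\sqrt d.
\]
For a unit $\zeta\in\mathfrak{su}(d)$, consider the linear map
$\mathcal K(F)=\xi F\zeta^*$ on $\C^{d\times d}$. It has trace zero and
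Frobenius norm one, and
\[
\ip\zeta{\E\xi'}=\E\ip V{\mathcal KV}
=\Tr(\bar V^*\xi\bar V\zeta^*)+\Tr\{\mathcal K(\Gamma-I/d)\}.
\]
Hence $\abs{\E\xi'}\le\norm{\bar V}^2+\abs{\Gamma-I/d}$. Substitute both
estimates into \eqref{eq:split} and use $\norm{\bar V}\le1$.
\end{proof}

\begin{theorem}[A long product stays hidden]
\label{thm:hidden}
Consider a $T$-round block protocol of strength $\theta$ on $M=2k(r+1)+2$
blocks, where $k\ge1$ and either
\[
r=2T+1,\quad\kappa=T^3\theta^{1/4},
\qquad\text{or}\qquad r=1,\quad\kappa=\sqrt{\theta d}.
\]
Let $P$ be the law of its observations for independent Haar blocks. For
$G\in\SU(d)$, let $P_G$ be the law when the blocks are conditioned on
$U_1\cdots U_M=G$. Then, for every $G$,
\[
\TV(P,P_G)\le C(k\kappa+d^22^{-k}).
\]
\end{theorem}

\begin{proof}
Work with independent Haar blocks and condition on $\Fcal_T$. Divide the first
$M/2$ blocks into $k$ segments of length $r+1$ and one final block. Let
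$\gamma_j$ be the quantity of Proposition~\ref{prop:contraction} for segment
$j$. By conditional independence, $\bar V$ is the product of the block means.
Propositions~\ref{prop:regular} and \ref{prop:cone}, together with
\eqref{eq:mean}, give $\E\gamma_j\le C\kappa$. For $r=1$, the bound on
$\E\norm{\bar V}$ comes from \eqref{eq:mean} alone. Thus all $\gamma_j\le1/4$
except with probability $Ck\kappa$.

Let $\varphi$ be smooth with $\abs\varphi\le1$, and let $\mu$ be the law of the
final block. Integration by parts shows that
$x\mapsto\int\varphi(xU)\,d\mu(U)$ is $\sqrt{I(\mu)}$-Lipschitz. On the event
above, $k$ applications of Proposition~\ref{prop:contraction} show that
\[
x\longmapsto\E[\varphi(xU_1\cdots U_{M/2})\mid\Fcal_T]
\]
is $2^{-k}\sqrt{I(\mu)}$-Lipschitz. Its Haar mean equals that of $\varphi$.
Evaluate it at the identity, and use the diameter bound and
$\E I(\mu)\le2d^3$. The posterior of $U_1\cdots U_{M/2}$ then has expected
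total variation distance at most $C(k\kappa+d^22^{-k})$ from Haar measure. By
convexity, this remains true when the side information is discarded. The same
argument applies to the second half of the blocks.

Let $f_1,f_2$ be the posterior densities of the two half products given the
observations. The likelihood factors over the blocks, so
\[
\frac{dP_G}{dP}=\int f_1(x)f_2(x^{-1}G)\,dx
\ge1-\int(1-f_1)_+-\int(1-f_2)_+ .
\]
Here we used $ab\ge1-(1-a)_+-(1-b)_+$ for $a,b\ge0$. The last two integrals are
the total variation distances just bounded. The conclusion follows from
$\TV(P,P_G)=\E_P(1-dP_G/dP)_+$.
\end{proof}

\subsection{From hidden products to separated spectra}

We now choose matrices whose spectra depend on the hidden product. The next
statement is classical inverse spectral theory for periodic Jacobi matrices
\cite{ferguson}; we include the short proof.

\begin{proposition}[Cyclic realization]
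\label{prop:cycle}
Consider two sets of $M\ge3$ distinct real numbers with equal power sums of
orders $1,\dots,M-1$. There are real numbers $a_i,b_i$ with the following
property. Let $\mathcal J(U)$ be the Hermitian block matrix whose only nonzero
blocks are $b_iI$ at $(i,i)$, $a_iU_i$ at $(i,i+1)$, and $a_iU_i^*$ at
$(i+1,i)$, with indices modulo $M$. If $U_1\cdots U_M=I$, its eigenvalues are
the first set, each repeated $d$ times. If $U_1\cdots U_M=-I$, they are the
second set, each repeated $d$ times.
\end{proposition}

\begin{proof}
By Newton's identities, the monic polynomials $P_+,P_-$ with these roots differ
by a constant. Let $Q=P_\pm'/M$, with roots $\lambda_1,\dots,\lambda_{M-1}$.
These roots strictly interlace both sets, so
\[
\frac{P_\pm(x)}{Q(x)}=x-b-\sum_j\frac{\rho_{\pm,j}^2}{x-\lambda_j},
\qquad \rho_{\pm,j}>0.
\]
Write $\rho_\pm=\alpha\pm\beta$ and $D=\operatorname{diag}(\lambda_j)$. Then
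$P_\pm$ is the characteristic polynomial of
\[
\begin{pmatrix}b&(\alpha\pm\beta)^T\\ \alpha\pm\beta&D\end{pmatrix}.
\]
Since every $\alpha_j$ is positive, the vectors
$\alpha,D\alpha,\dots,D^{M-2}\alpha$ form a basis. After Gram--Schmidt
orthonormalization, $D$ is tridiagonal and $\alpha$ is a multiple of the first
basis vector. Comparison of residues shows that $\alpha_j\beta_j$ is
proportional to $1/Q'(\lambda_j)$. Since $\sum_j\lambda_j^m/Q'(\lambda_j)=0$
for $0\le m\le M-3$, the vector $\beta$ is a multiple of the last basis vector.

The two matrices are therefore cyclic tridiagonal, and they differ only in the
sign of the corner entries. Take $a_i,b_i$ from the first. A block diagonal
unitary conjugation of $\mathcal J(U)$ replaces $U_1,\dots,U_{M-1}$ by $I$ and
$U_M$ by $U_1\cdots U_M$.
\end{proof}

Call a replacement of one such set by the other, inside a larger multiset, a
\emph{move}. A single move changes the normalized spectrum only slightly. We
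obtain a constant change by reusing a few large values in many moves.

\begin{proposition}[A constant separation]
\label{prop:spectra}
For $M\ge3$, there are multisets $\Xi,\Xi'$ of at most $4M^{10}$ nonnegative
numbers that are joined by $M^{10}$ moves through nonnegative multisets. The
Schmidt spectra obtained by repeating each element $d$ times, squaring and
normalizing differ by at least $c$ in $\ell_1$. Their entropies also differ by
at least $c$.
\end{proposition}

\begin{proof}
Suppose that $\abs{x_j-j^4}\le1/2$ for $1\le j\le m=M-1$. Let $\ell_j$ be the
Lagrange basis polynomials for these nodes. We first show that
\begin{equation}
\abs{\ell_j(t)}\le C2^{-j}\qquad(0\le t\le1/4).
\label{eq:lagrange}
\end{equation}
For $t=0$ and $x_i=i^4$,
\[
\frac1{\abs{\ell_j(0)}}
=\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|
\prod_{i\ne j}\Big(1+\frac{j^2}{i^2}\Big)
\ge\frac{(m-j)!\,(m+j)!}{2\,(m!)^2}\,2^{j-1}\ge2^{j-2}.
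\]
In general $\abs{x_i-t}\le i^4+1$ and $\abs{x_i-x_j}\ge\abs{i^4-j^4}-1$. Since
$\abs{i^4-j^4}\ge5(i-j)^2$, these perturbations increase $\abs{\ell_j}$ by at
most a constant factor. This proves \eqref{eq:lagrange}.

Now let $x_0=t$ increase from $0$ to a small constant $\delta\le1/4$, and let
$\dot x_j=-\ell_j(t)$, where $\ell_j$ uses the current nodes. For any function
$F$ that is differentiable at the nodes,
\begin{equation}
\frac d{dt}\sum_{j=0}^mF(x_j)=F'(t)-\sum_{j=1}^m\ell_j(t)F'(x_j).
\label{eq:flow}
\end{equation}
The right side vanishes for polynomials $F$ of degree at most $m$. The
endpoints of this flow therefore form a move.

Put $N=M^{10}$. Let $\Xi$ contain $N$ zeros and $\lceil Nj^{-10}\rceil$ copies
of $j^4$ for each $1\le j\le m$. It has at most $4N$ elements, and its sum of
squares $\tau$ is at most $4N$. Perform $N$ moves. Each uses a fresh zero and
one element from each level $j$, taken cyclically. An element at level $j$ is
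used at most $j^{10}$ times. By \eqref{eq:lagrange}, its total displacement is
at most $C\delta j^{10}2^{-j}$, which is below $1/2$ for small $\delta$. Thus
all the flows exist and remain in the region where \eqref{eq:lagrange} holds.
Call the result $\Xi'$.

The moves preserve $\tau$. The $N$ smallest elements change from $0$ to
$\delta$, so the $\ell_1$ distance is at least $N\delta^2/\tau\ge\delta^2/4$.

The entropy is $\log(d\tau)-2\tau^{-1}\sum x^2\log x$. We use
\[
x\log x=\int_0^\infty\Big(\frac x{1+u}-1+\frac u{x+u}\Big)du,
\qquad
\frac1{t+u}-\sum_j\frac{\ell_j(t)}{x_j+u}
=\frac1{t+u}\prod_j\frac{x_j-t}{x_j+u}.
\]
For $F(x)=x^2\log x$, the right side of \eqref{eq:flow} is therefore
\[
2\int_0^\infty\frac u{t+u}\prod_{j=1}^m\frac{x_j-t}{x_j+u}\,du.
\]
The integrand is positive. On $1\le u\le2$ it is bounded below by an absolute
constant, because $\sum_j1/x_j\le C$. Each move thus increases
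$\sum x^2\log x$ by at least $c\delta$, and the entropy falls by at least
$2cN\delta/\tau$ in total.
\end{proof}

\subsection{The lower bounds for fidelity probes}

We use Fano's inequality in the following form \cite{coverthomas}. Suppose that
two random elements have mutual information $\mathcal I$, and that an event has
probability at most $\alpha$ under the product of their marginals. Then, under
their joint law,
\begin{equation}
\Prob(\text{event})\le(\mathcal I+\log2)/\log(1/\alpha).
\label{eq:fano}
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Put $k=\lceil4\log_2n\rceil$ and $M=2k(r+1)+2$. Consider a protocol with
$B\ge1$ shots in either of two cases:
\[
\text{(a) }\ r=2T+1,\ B\le n^4/M^{200};\qquad
\text{(b) }\ r=1,\ B\le n^3/M^{200}.
\]
Since $M\le Cr\log n$, it suffices to show that the protocol fails in both
cases. In (a), pad each batch to $B$ shots. In (b), treat each shot as a batch
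and pad to $B$ batches. The schedule is now fixed and has at most $MB\le n^4$
shots.

Let $d=2\lfloor n/(8M^{10})\rfloor$. Since $M^{200}\le n^4$, we have
$d\ge n/(8M^{10})$ for large $n$. As $d$ is even, $-I\in\SU(d)$. To each
multiset in Proposition~\ref{prop:spectra}, associate the diagonal $n\times n$
matrix $D$ obtained by repeating its elements $d$ times, padding with zeros and
normalizing. Its \emph{ensemble} is $X=WDW'$, for independent Haar unitaries
$W,W'$. If $\varepsilon_0$ is small, a successful estimator of the spectrum or
the entropy distinguishes the ensembles of $\Xi$ and $\Xi'$. Its outcome laws
must then be at total variation distance at least $1/3$. We show that this
distance is $o(1)$.

\emph{Passing to linear measurements.} Simulate each shot by
Proposition~\ref{prop:simulation} with $a_*=1/2$. The simulator observes
$\ip{\phi_t}X+\sqrt{u_t/L_*}\,g_t$, in the same batches as the protocol. Its
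total precision $\Lambda=\sum_tL_*/u_t$ has mean at most $CMB\log^2n$. Hence
$\Lambda\le MB\log^3n$ with probability $1-o(1)$. Condition on such values of
$u_t$ and on the internal randomness of the protocol, and put
\[
\theta=4M\Lambda/d^4\le CM^{45}B/n^4.
\]

\emph{One move is undetectable.} For a given move, take $\mathcal J(U)$ from
Proposition~\ref{prop:cycle}. Form its direct sum with the unchanged diagonal
entries, normalize, and multiply by $W$ and $W'$. Conditioning the blocks on
$U_1\cdots U_M=\pm I$ gives exactly the ensembles before and after the move.

Condition on $W,W'$. Then $\ip{\phi_t}X$ is a known constant plus
$\sum_i\lambda_{ti}(U_i)$, where each $\lambda_{ti}$ is real-linear. Since
$\abs X=1$, the normalized coefficient of $U_i$ has square at most $1/(2d)$.
Thus $\abs{\lambda_{ti}}^2\le2/d$, as a map into $\mathbb R^2$. We can generate
the simulator's observation by measuring each $\lambda_{ti}(U_i)$ with complex
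noise variance $u_t/(ML_*)$ and adding the results. This is a block protocol of
strength $\theta$.

In case (a), $\theta\le CM^{-155}$. In case (b), $\theta d\le CM^{-155}$. So
$\kappa\le CM^{-35}$ in Theorem~\ref{thm:hidden}. Apply that theorem with
$G=\pm I$ and sum over the moves. The simulator's observation laws under $\Xi$
and $\Xi'$ are at distance at most
\[
CM^{10}(kM^{-35}+d^22^{-k})=o(1).
\]

\emph{The simulation is accurate.} Fix either ensemble. We may take $W$ Haar in
$\SU(n)$, absorb its phase into $W'$, and condition on $W'$. Since
$\norm D^2\le1/d$, each amplitude is $d^{-1/2}$-Lipschitz in $W$. As in
Proposition~\ref{prop:regular}, the posterior of $W$ has expected Fisher
information at most $4\Lambda/d$. By \eqref{eq:haar} on $\SU(n)$, the mutual
information between $W$ and the observations is at most $4\Lambda/(nd)$.

If the probes were independent of $W$, then \eqref{eq:regular} would bound the
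probability of $\max_t\abs{\ip{\phi_t}X}>1/2$ by $Cn^4e^{-cnd}$. By
\eqref{eq:fano}, its actual probability in the simulation is at most
\[
C\Lambda/(nd)^2+C/(nd)=o(1).
\]
Until such an amplitude occurs, the true and simulated shots can be coupled with
error at most $2n^{-6}$ each. Their laws therefore differ by $o(1)$ under both
ensembles, which completes the proof.
\end{proof}

\section{Localization and Acquisition Cost}
\label{sec:cost}

The design of \cite{haysharon} assumes a pilot and a localization radius. A
fixed radius alone does not remove the need for feedback.

\begin{corollary}[Lower bounds near a pilot]
\label{cor:pilot}
Fix $0<R<\pi/2$, and let $n$ be even and sufficiently large in terms of $R$.
Let $\psi_0$ be a known state of Schmidt rank at most $n/2$. Suppose that the
unknown state is promised to satisfy $\abs{\ip{\psi_0}\psi}\ge\cos R$. For
$\varepsilon\le\varepsilon_0\sin^2R$, the lower bounds of
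Theorem~\ref{thm:main} still hold, after increasing $C$.
\end{corollary}

\begin{proof}
Choose local subspaces of dimension $n/2$ orthogonal to the local supports of
$\psi_0$. Draw $\psi'$ from the hard ensembles on their tensor product, and put
$\psi=\cos R\,\psi_0+\sin R\,\psi'$. The $\ell_1$ distance between sorted lists
is $\int_0^\infty\abs{\#\{i:p_i>t\}-\#\{i:q_i>t\}}\,dt$, so common entries do
not affect it. Both the spectral gap and the entropy gap are therefore
multiplied by $\sin^2R$.

Write the component of a probe $\phi$ in this tensor product as $b\phi'$, with
$\abs{\phi'}=1$ and $0\le b\le1$. Then
\[
\ip\phi\psi=\cos R\,\ip\phi{\psi_0}+b\sin R\,\ip{\phi'}{\psi'}.
\]
After rescaling and adding noise, a Gaussian measurement of $\ip{\phi'}{\psi'}$
gives one of $\ip\phi\psi$ with the same variance. If
$\abs{\ip{\phi'}{\psi'}}\le1/2$, Cauchy--Schwarz gives
$\abs{\ip\phi\psi}^2\le1-\frac34\sin^2R$. The preceding proof applies with this
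value of $a_*^2$.
\end{proof}

\begin{remark}[Comparison with full-state tomography]
Reconstruction to fidelity $1/2$, with probability $2/3$, needs $cn^4$ copies
under any amount of feedback. Indeed, take $X=W/\sqrt n$ with $W$ Haar in
$\SU(n)$. A fidelity $F$ satisfies $\abs{\nabla F}^2\le4F(1-F)$ on the unit
sphere, so one shot has Fisher information at most $4/n$ about $W$. By
\eqref{eq:haar}, $B$ shots give mutual information at most $4B/n^2$. By
\eqref{eq:regular}, a fixed state has fidelity at least $1/2$ with $X$ with
probability at most $Ce^{-cn^2}$. The claim follows from \eqref{eq:fano}.
Conversely, the first batch of Algorithm~\ref{alg:main} with $s=n^{-1/2}$
reconstructs the state from $n^{4+o(1)}$ copies at constant accuracy.
\end{remark}

\begin{table}[ht]
\centering
\caption{Worst-case copy counts at a sufficiently small constant accuracy.}
\label{tab:cost}
\medskip
\begin{tabular}{lcc}
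\toprule
Task & $n^{o(1)}$ batches & Unrestricted feedback\\
\midrule
Full state & $n^{4+o(1)}$ & $n^{4+o(1)}$\\
Schmidt spectrum or entropy & $n^{4\pm o(1)}$ & $n^{3\pm o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} collects the exponents. The acquisition model of
\cite{haysharon} charges separately for copies, settings and feedback rounds.
At constant accuracy and with $s=1$, Algorithm~\ref{alg:main} uses
$n^{3+o(1)}$ copies, $O(n^2)$ settings and $n^{1/2+o(1)}$ rounds. For any fixed
positive prices, it is therefore cheaper than every successful fixed batch by a
factor $n^{1-o(1)}$.

\begin{remark}[Scope]
The exponents of $T$ in the two bounds do not match, and we have not optimized
the logarithmic factors or the dependence on $\varepsilon$. The results concern
large $n$, direct projective readout, and $\ell_1$ or entropy loss. They assume
no low-dimensional parametric family, so they are compatible with the six-qubit
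comparisons of \cite{haysharon}.
\end{remark}

\end{document}
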